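# Topological Gain: A Sharp Two-Fifths Law for Multi-Modal Memories with Nonnegative Weights and Correlations

Claude

*Autonomous unpublished manuscript*

## 1 · THE PROBLEM

### How Much Capacity Can a Graph Add?

In the Consensus Split-Bank Attention (CSA) of Agliari, Barra, Ladiana and Lepre [1], $L$ modalities share one softmax and a graph mixes their key banks. That work computes the capacity of a given graph. It leaves open **how much the best graph can gain**.

Some gain needs no edges, since redundant modalities can simply be turned down. We therefore compare each graph with the best **reweighting** of the modalities. Let $G(L)$ be the largest factor by which a graph can improve on this baseline, measured by the storage exponent of a typical pattern. Keys are Gaussian, and **edge weights and cross-modal correlations are nonnegative**. We prove

$$G(L)=1\iff L\le4,\qquad\qquad G(L)=(1+o(1))\,\frac{(432L)^{2/5}}{125}.$$

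For example, at $L=3$ no graph helps. At $L=56250$ an explicit example multiplies the exponent by at least $7.2$.

**Earlier work.** The threshold calculation is that of [1] and, for isotropic patterns, of Lucibello and Mézard [2]. A binary model with independent layers is analysed in [3]. The spectral ratio optimized below also measures the dimension of neural representations. It has been studied for random wiring [4] and for layers that pool clustered inputs [5], and our construction uses such pooling. We know of no earlier sharp bound over all nonnegative wirings and correlations.

## 2 · OUR SOLUTION

### Capacity as Geometry

**Model.** The keys $k_1,\dots,k_K\in\mathbb R^{L\times d}$ have independent $\mathcal N(0,\Gamma)$ columns, with $\Gamma_{aa}=1$ and $\Gamma_{ab}\ge0$. A **topology** is any nonzero $L\times L$ matrix $A$ with nonnegative entries. Its **degree** is the largest number of nonzero entries in a row. With prototypes $\xi_\mu=Ak_\mu$, the CSA update is

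$$Z\mapsto\sum_\mu p_\mu\xi_\mu,\qquad p_\mu\propto e^{\beta\langle Z,\xi_\mu\rangle}.$$

Matrix norms and inner products are Frobenius unless marked otherwise.

Call $\mu$ **stored** if $\|\xi_\mu\|^2>\max_{\nu\ne\mu}\langle\xi_\mu,\xi_\nu\rangle$. This is the positive-margin condition of [1] at $Z=\xi_\mu$. Put $M=A\Gamma A^\top$ and $K=\lceil e^{\alpha Ld}\rceil$, and let $d\to\infty$ with $L$ fixed.

The target score is $(1+o(1))\,d\operatorname{Tr}M$. Given $\xi_\mu$, the other scores are independent centred Gaussians of variance $(1+o(1))\,d\operatorname{Tr}M^2$. Their maximum is $(1+o(1))\,d\sqrt{2\alpha L\operatorname{Tr}M^2}$. Hence a given pattern is stored with probability tending to one below, and to zero above, the load

$$\alpha_c(A)=\frac{R(A)}{2L},\qquad R(A)=\frac{(\operatorname{Tr}M)^2}{\operatorname{Tr}M^2}.$$

This is the expression $s^2/(2L\rho_{\rm eff})$ of [1, Theorem 3], evaluated at the prototype, whose overlap matrix is $Q=M$.

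Let $R_0$ be the maximum of $R$ over diagonal topologies. The **gain** of $A$ is $R(A)/R_0$, and $G(L)$ is its supremum over $\Gamma$ and $A$.

**Geometry.** Choose unit vectors $g_a$ with $\langle g_a,g_b\rangle=\Gamma_{ab}$. Let $A_b$ be column $b$ of $A$, and set

$$x_i=\sum_bA_{ib}g_b,\qquad N=\sum_ix_ix_i^\top,\qquad T=\operatorname{Tr}N,\qquad F=\|A\|^2 .$$

The matrices $N$ and $M$ have the same nonzero eigenvalues, so $R(A)=T^2/\|N\|^2$.

For a probability vector $v$, put $S_v=\sum_av_ag_ag_a^\top$. Then $\kappa:=1/R_0=\min_v\|S_v\|^2$. Fix a minimizer $w$ and write $S=S_w$. First-order optimality gives

$$g_a^\top Sg_a\ge\kappa\quad\text{for all }a,\quad\text{with equality if }w_a>0.\tag{1}$$

Split $N=N_1+N_2$, where

$$N_1=\sum_b|A_b|^2g_bg_b^\top,\qquad N_2=\sum_i\sum_{a\ne b}A_{ia}A_{ib}\,g_ag_b^\top .$$

Nonnegativity gives $\langle N_1,N_2\rangle\ge0$, and $N_1/F$ has the form $S_v$. Therefore

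$$\|N\|^2\ge\kappa F^2+\|N_2\|^2.\tag{2}$$

### Private Signals, Scrambled Interference

**Key idea:** Give each group of modalities a private signal, and let the groups share a small pool of interference directions. Assign these directions by pairwise independent hashing [6]. Averaging within a group then keeps the signal and dilutes the interference.

Let $U,V$ be nonnegative matrices with columns indexed by a set $B$, such that $|U_b|^2+|V_b|^2=1$. Let $V$ have $m$ rows. Take a prime $q$ with $m\le q^2$, and a multiple $n$ of $q^3$.

Identify the rows $j$ of $V$ with distinct points of $\mathbb F_q^2$. Let $\ell_1,\dots,\ell_n$ list the affine functions $\mathbb F_q^2\to\mathbb F_q$, each equally often. Define isometries $P_i:\mathbb R^m\to\mathbb R^{mq}$ by $P_ie_j=e_{(j,\ell_i(j))}$. The $n|B|$ modalities are

$$g_{i,b}=(e_i\otimes U_b)\oplus P_iV_b .$$

We call the summand $\mathbb R^{mq}$ the **shared space**.

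**Lemma — Capacity of the Construction**

(i) Let $y$ be a probability vector such that $Vy$ has equal nonzero entries, and put $\lambda=|Uy|^2/|Vy|^2$. The row-stochastic topology $A_{(i,b),(i',b')}=\mathbf 1_{i=i'}\,y_{b'}$ satisfies

$$\frac1{R(A)}\le\frac1n+\frac1{(1+\lambda)^2}\Big(\frac1{mq}+\frac1{q^2}\Big).$$

(ii) If $|Uy|^2\le\lambda|Vy|^2$ for all $y\ge0$, then every topology satisfies $R(A)\le mq(1+\lambda)^2$.

*Proof.* (i) There are $n$ group averages, each repeated $|B|$ times. Their Gram matrix is proportional to $\lambda I+C$, where $C_{ii'}$ is the fraction of $j$ with $\ell_i(j)=\ell_{i'}(j)$. For uniform $(i,i')$, these $m$ events are pairwise independent and have probability $1/q$. Thus $\|C\|^2/n^2\le1/(mq)+1/q^2$. The Gram matrix has trace $n(1+\lambda)$ and squared norm $n(\lambda^2+2\lambda)+\|C\|^2$, which gives the claim.

(ii) Split a row of $A$ into blocks $y_1,\dots,y_n$. The vectors $P_iVy_i$ are nonnegative, so

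$$\sum_i|Uy_i|^2\le\lambda\sum_i|Vy_i|^2\le\lambda\Big|\sum_iP_iVy_i\Big|^2.$$

The compression of $N$ to the shared space therefore has trace at least $T/(1+\lambda)$. Its squared norm is at least its squared trace divided by $mq$. ∎

**Pooling.** Take $|B|=m$, $U=\sqrt{1-t}\,\mathbf 1^\top$, $V=\sqrt t\,I_m$ and $y$ uniform. Every $S_v$ has trace $t$ on the shared space. Hence

$$\lambda=\frac{(1-t)m}{t},\qquad R_0\le\frac{mq}{t^2}.\tag{3}$$

With $t=2/5$, $m=2q$ and $n=9q^4$, we have $\lambda=3q$ and $1/R(A)\le1/(9q^4)+1/(6q^4)$. Thus

$$L=18q^5,\qquad\text{degree}=2q,\qquad R_0\le\tfrac{25}2q^2,\qquad R(A)\ge\tfrac{18}5q^4.\tag{4}$$

Here $A$ is symmetric, doubly stochastic and idempotent. In particular, the unmixed cue $k_\mu$ produces the same scores as $\xi_\mu$.

**Padding.** To reach a larger $L$, add copies of existing modalities. This leaves $R_0$ unchanged. Give the copies zero columns in $A$, and repeat rows so that each distinct row occurs $k$ or $k+1$ times. The topology stays row-stochastic, and $R$ falls by a factor of at most $(1+1/k)^2$.

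## 3 · THEORY

### The Two-Fifths Law

**Theorem 1 — Maximal Topological Gain**

For nonnegative weights and correlations, as $L\to\infty$,

$$G(L)=(1+o(1))\,\frac{(432L)^{2/5}}{125}.$$

Explicit row-stochastic topologies of degree $O(L^{1/5})$ attain this asymptotic value.

**Key idea:** Every topology pays three noise costs. Its diagonal terms cost $\kappa F^2$. Positivity creates a common direction that averaging cannot remove. The remaining signal must be carried by only $L$ modalities. We show that these costs add, and that they cannot all be small.

*Proof.* The gain in (4) is at least $36q^2/125=(432\cdot18q^5)^{2/5}/125$. For general $L$, take the largest prime with $18q^5\le L$ and pad, with $k\ge2q$. The prime number theorem gives the lower bound.

For the upper bound, let $\gamma=\kappa T^2/\|N\|^2$ be the gain. We may assume $\gamma\ge L^{2/5}/20$, since otherwise the bound already holds. Put $\varepsilon=\gamma^{-1/4}=O(L^{-1/10})$. By (2), $F\le\varepsilon^2T$. All implied constants below are absolute.

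**Step 1: the common direction.** Let $\Pi$ project onto the eigenspaces of $S$ with eigenvalues greater than $\varepsilon\kappa$. Since $\operatorname{Tr}S=1$, its rank is at most $1/(\varepsilon\kappa)$. By (1), $g_b^\top S\Pi g_b\ge(1-\varepsilon)\kappa$. Put

$$t_b=|\Pi g_b|^2+\varepsilon\in[\varepsilon,1+\varepsilon].$$

For any probability vector $v$, the assumption $\Gamma_{ab}\ge0$ gives

$$\Big|\sum_bv_b\sqrt{t_b}\,g_b\Big|^2\ge\sum_{a,b}v_av_b\langle\Pi g_a,\Pi g_b\rangle\Gamma_{ab}=\|\Pi S_v\|^2\ge\frac{\langle S,\Pi S_v\rangle^2}{\|S\|^2}\ge(1-\varepsilon)^2\kappa.$$

Let $h_0$ be the point of least norm in the convex hull of the vectors $\sqrt{t_b}\,g_b$. It satisfies $\langle h_0,\sqrt{t_b}\,g_b\rangle\ge|h_0|^2$. So $h=h_0/|h_0|$ obeys $\langle h,g_b\rangle\ge(1-\varepsilon)\sqrt{\kappa/t_b}$ for all $b$. Define

$$Y=\sum_i\Big(\sum_b\frac{A_{ib}}{\sqrt{t_b}}\Big)^2\ge\frac T{1+\varepsilon}.$$

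Removing the diagonal terms from these squares gives

$$h^\top N_2h\ge(1-\varepsilon)^2\kappa\,(Y-F/\varepsilon)\ge(1-O(\varepsilon))\,\kappa Y.\tag{5}$$

**Step 2: the remaining signal.** Let $P$ project onto the orthogonal complement of $h$ and the range of $\Pi$. Put $u_b=Pg_b$, so that $|u_b|^2\le1+\varepsilon-t_b$. Maximizing $t^2(1+\varepsilon-t)^3$ yields

$$t_b^2|u_b|^6\le\chi:=\tfrac{108}{3125}(1+\varepsilon)^5.\tag{6}$$

The matrix $X=\sum_bA_bu_b^\top$ has rows $(Px_i)^\top$. Write its singular value decomposition as $X=\sum_k\sigma_kp_kq_k^\top$, with $\sigma_k>0$. Define

$$\pi_{bk}=|\langle p_k,A_b\rangle|\;|\langle q_k,u_b/|u_b|\rangle|,$$

with $\pi_{bk}=0$ if $u_b=0$. Since $\sigma_k=p_k^\top Xq_k$, (6) gives

$$\sigma_k\le\chi^{1/6}\sum_b\pi_{bk}\,t_b^{-1/3}.$$

By the Cauchy–Schwarz and Bessel inequalities,

$$\sum_k\pi_{bk}\le|A_b|,\qquad\sum_k\pi_{bk}\sigma_k\le|X^\top A_b|\le\sum_iA_{ib}|x_i|.$$

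Summing over $b$ and applying Cauchy–Schwarz again,

$$\sum_{b,k}\pi_{bk}\le\sqrt{LF},\qquad\sum_{b,k}\pi_{bk}\frac{\sigma_k}{\sqrt{t_b}}\le\sqrt{TY}.$$

Hölder's inequality now gives

$$\sum_k\sigma_k^{5/3}\le\chi^{1/6}\sum_{b,k}\pi_{bk}\Big(\frac{\sigma_k}{\sqrt{t_b}}\Big)^{2/3}\le\big(\chi LF\,T^2Y^2\big)^{1/6}.\tag{7}$$

**Step 3: the costs add.** Put $\nu_k=\max(0,q_k^\top N_2q_k)$ and $E=\sum_k\nu_k^2$. We have $q_k^\top N_2q_k=\sigma_k^2-q_k^\top N_1q_k$, and $N_1$ is positive semidefinite with trace $F$. Hence $\nu_k\le\sigma_k^2$ and $\sum_k\nu_k\ge\operatorname{Tr}(PN)-F$.

The projector $I-P$ has rank at most $2/(\varepsilon\kappa)$, so

$$\operatorname{Tr}((I-P)N)\le\sqrt{2/(\varepsilon\kappa)}\;\|N\|=\sqrt2\,\varepsilon^{3/2}T.$$

Thus $\sum_k\nu_k\ge(1-O(\varepsilon))T$. Hölder's inequality gives $(\sum_k\nu_k)^7\le(\sum_k\nu_k^{5/6})^6E$. With (7), this implies

$$T^5\le(1+O(\varepsilon))\,\chi LFY^2E.\tag{8}$$

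The vectors $h,q_1,q_2,\dots$ are orthonormal, so $\|N_2\|^2\ge(h^\top N_2h)^2+E$. By (2) and (5),

$$\|N\|^2\ge(1-O(\varepsilon))\,(\kappa F^2+\kappa^2Y^2+E).$$

Square (8), multiply by $\kappa^5$, and use the AM–GM inequality $ab^2c^2\le\frac{16}{3125}(a+b+c)^5$:

$$\kappa^5T^{10}\le(1+O(\varepsilon))\,\chi^2L^2(\kappa F^2)(\kappa^2Y^2)^2E^2\le(1+O(\varepsilon))\,\frac{(432L)^2}{125^5}\,\|N\|^{10}.$$

Divide by $\|N\|^{10}$ and take fifth roots. ∎

### Edges First Help at Five Modalities

**Theorem 2 — Onset of Gain**

For nonnegative weights and correlations, $G(L)=1$ if and only if $L\le4$.

*Proof.* Write $S_{ab}=g_a^\top Sg_b$. For $L\le4$ we show that

$$S_{ab}\ge\kappa\,\Gamma_{ab}\quad\text{for all }a,b.\tag{9}$$

This suffices, because it gives $\kappa T\le\langle S,N\rangle\le\sqrt\kappa\,\|N\|$, and hence $R(A)\le R_0$.

Duplicating vectors if necessary, take $L=4$. The diagonal case of (9) is (1). Suppose that $S_{12}<\kappa a$, where $a=\Gamma_{12}$. Then $0<a<1$, by $S_{12}\ge0$ and (1).

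**Step 1: the other two vectors.** By (1),

$$0<aS_{11}-S_{12}=\sum_cw_c\Gamma_{1c}(a\Gamma_{1c}-\Gamma_{2c}).$$

The terms $c=1,2$ are nonpositive, so some $c\in\{3,4\}$ has $w_c>0$ and $\Gamma_{2c}<a\Gamma_{1c}$. The same holds with $1$ and $2$ exchanged. Since $a<1$, the two indices differ, and we label them $3$ and $4$ respectively.

Put $(p,s,t,q)=(\Gamma_{13},\Gamma_{23},\Gamma_{14},\Gamma_{24})$. Then $s<ap$ and $t<aq$, and the two positive sums give

$$w_3p(ap-s)>w_4t(q-at)\ge0,\qquad w_4q(aq-t)>w_3s(p-as)\ge0.$$

Multiplying these inequalities and cancelling $w_3w_4$,

$$0<pq(ap-s)(aq-t)-st(q-at)(p-as)=a(pq-st)\,[a(pq+st)-pt-sq].$$

Let $\Pi$ now project onto the plane of $g_1,g_2$, and put $\rho_j=|\Pi g_j|^2$. Since $pq>st$,

$$z:=\langle\Pi g_3,\Pi g_4\rangle=\frac{pt+sq-a(pq+st)}{1-a^2}<0.$$

But $\Gamma_{34}\ge0$, so the components orthogonal to the plane have inner product at least $|z|$. Hence

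$$0<z^2\le(1-\rho_3)(1-\rho_4).\tag{10}$$

**Step 2: making the plane isotropic.** Define

$$\delta_1=\frac{aS_{22}-S_{12}}{a(1-a^2)}>0,\qquad\delta_2=\frac{aS_{11}-S_{12}}{a(1-a^2)}>0,$$

and $S'=S+\delta_1g_1g_1^\top+\delta_2g_2g_2^\top$. Then $S'_{12}=aS'_{11}=aS'_{22}$, so $\Pi S'\Pi=m\Pi$ with $m=S'_{11}$.

Let $W=w_1+w_2+\delta_1+\delta_2$. Taking the trace gives $2m=W+w_3\rho_3+w_4\rho_4$. Also $am=S'_{12}\ge aW$. Therefore

$$w_3\rho_3+w_4\rho_4\ge m.\tag{11}$$

**Step 3: contradiction.** Since $w_3>0$ and $s<a$,

$$S'_{33}=\kappa+\delta_1p^2+\delta_2s^2<\kappa+\delta_1+\delta_2a^2\le m.$$

Compare the quadratic form $S'$ at $g_3$ and at $\Pi g_3$. By (10),

$$\begin{aligned}m(1-\rho_3)>S'_{33}-m\rho_3&=w_3(1-\rho_3^2)+w_4(\Gamma_{34}^2-z^2)\\&\ge(1-\rho_3)\,[w_3(1+\rho_3)-w_4(1-\rho_4)].\end{aligned}$$

Divide by $1-\rho_3$, and add the same inequality with $3$ and $4$ exchanged. The result is $m>w_3\rho_3+w_4\rho_4$, contradicting (11). This proves (9).

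**Five modalities.** For orthonormal $e_0,e_3,e_4,e_5$, take

$$g_1=\frac{e_0}{\sqrt2}+\frac{e_3+e_4}2,\qquad g_2=\frac{e_0+e_5}{\sqrt2},\qquad g_j=e_j\quad(j=3,4,5).$$

The weights $w=(8,10,17,17,14)/66$ give $S_{aa}=19/66$ for every $a$. By convexity they are optimal, and $\kappa=19/66$. However, $S_{12}=18/132<19/132=\kappa\Gamma_{12}$.

Start from $A=\operatorname{diag}(\sqrt w)$ and add the entry $A_{12}=\eta\sqrt{w_1}$. At $\eta=0$,

$$\frac{d}{d\eta}\log R(A)=4w_1\Big(\Gamma_{12}-\frac{S_{12}}\kappa\Big)>0.$$

So $G(5)>1$, using a topology whose rows are not normalized. Adding copies of modalities with zero rows and columns handles $L>5$. ∎

> **CORE INSIGHT**
>
> With nonnegative weights and correlations, edges can dilute interference but cannot cancel it. Construction (4) reaches the resulting limit by balancing the three noise costs in the ratio $1:2:2$.

**The sign assumption is needed.** If correlations may be negative, the supremum of the gain is the trivial bound $L$. Let $H$ have rows $e_a+e_{a+1}$ for $a<L$, and last row $\eta e_L$. Take $\Gamma=D(H^\top H)^{-1}D$, with positive diagonal $D$ chosen so that $\Gamma_{aa}=1$. Then $A=HD^{-1}$ gives $M=I$ and $R(A)=L$. As $\eta\to0$, $\Gamma_{ab}\to(-1)^{a+b}$, so $R_0\to1$.

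## 4A · PHASE DIAGRAM

### Three Regimes of Optimal Capacity

**Theorem 3 — Degree, Correlation & Size**

For nonnegative $\Gamma$, every topology of degree at most $\Delta$ satisfies

$$R(A)\le\min\big\{\Delta^2R_0,\ R_0^2,\ (L^2R_0)^{1/3}\big\}.$$

Conversely, let $L,\Delta$ be positive integers and $1\le\rho\le L$. There are a nonnegative $\Gamma$ with $R_0\le\rho$ and a row-stochastic $A$ of degree at most $\Delta$ such that

$$R(A)\ge10^{-3}\min\big\{\Delta^2\rho,\ \rho^2,\ (L^2\rho)^{1/3}\big\}.$$

Over all $L$, the supremum of the gain at degree $\Delta$ is exactly $\Delta^2$.

*Proof.* Let $r=A\mathbf 1$. Then $T\le|r|^2\le\Delta F$, and (2) gives the first bound.

Put $\kappa_1=\min_vv^\top\Gamma v$ over probability vectors. Since $\Gamma_{ab}\ge\Gamma_{ab}^2$, we have $\kappa_1\ge\kappa$. The vector $A^\top r/|r|^2$ is a probability vector, so

$$\|M\|_{\rm op}\ge\frac{r^\top Mr}{|r|^2}\ge\kappa_1|r|^2\ge\kappa_1T.\tag{12}$$

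This gives the second bound.

Next, $\operatorname{Tr}M^{1/2}$ is the nuclear norm of $\sum_bA_bg_b^\top$, so it is at most $\sum_b|A_b|\le\sqrt{LF}$. Hölder's inequality gives $T^3\le LF\|N\|^2$. Squaring and using $F^2\le R_0\|N\|^2$ gives the third bound.

For the converse, put $x=\min\{\Delta,\sqrt\rho,(L/\rho)^{1/3}\}$. We need $R(A)\ge\rho x^2/1000$.

- If $x<8$, pad $\Gamma=A=I_{\lfloor\rho\rfloor}$. This gives $R(A)\ge\rho/8\ge\rho x^2/512$.
- If $x\ge8$, choose a prime $q\in(x/8,x/4]$ by Bertrand's postulate. Take the orthogonal sum of $c=\lfloor\rho/(16q^2)\rfloor\ge\rho/(32q^2)$ copies of (4). This multiplies both $R_0$ and $R(A)$ by $c$. We have $R_0\le\rho$, $2q\le\Delta$ and $18cq^5\le L$. Padding with $k\ge4$ gives $R(A)\ge\frac{16}{25}\cdot\frac{18}5cq^4>\rho x^2/1000$.

Finally, use (3) with $m=\Delta$, $n=q^3$ and $q\to\infty$. By part (i) of the Lemma, the gain is at least $(1-o(1))(t+(1-t)\Delta)^2$. Let $t\to0$. ∎

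The last two upper bounds cross at $R_0=L^{2/5}$. Together they give $R(A)^5\le L^2R_0^5$, so $G(L)\le L^{2/5}$ for **every** $L$.

## 4B · DESIGN & GUARANTEES

### Finding the Best Graph Is Hard

**Theorem 4 — Inapproximability**

Given a rational nonnegative correlation matrix $\Gamma$, it is NP-hard to approximate $\sup_AR(A)$ within any constant factor. For fixed $0<\delta<1$, no polynomial-time algorithm achieves a factor $\exp((\log L)^{1-\delta})$ unless NP has quasi-polynomial-time algorithms. Both statements also hold for row-stochastic topologies.

*Proof.* We use the following gap theorem [7]. There are constants $c,\eta>0$ for which it is NP-hard to distinguish $\theta\ge c$ from $\theta\le c-\eta$, where $\theta$ is the largest fraction of edges cut in a given cubic graph.

**Encoding the cut.** Let the graph have $h$ vertices, and put $C=\lceil18/\eta\rceil$. Index columns by pairs $(v,\pm)$, and define $V_0y=s$, where $s_v=y_{v+}+y_{v-}$. The vector $U_0y$ has two entries $y_{u+}+y_{v-}$ and $y_{u-}+y_{v+}$ for each edge $uv$, and one further entry $\sqrt{C/h}\sum_vs_v$.

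Take $y\ge0$ with $|s|^2=h$. Independently give each vertex the sign $+$ with probability $y_{v+}/s_v$, chosen arbitrarily if $s_v=0$. Let $W_{uv}$ be the probability that edge $uv$ is cut, and zero on non-edges. Then

$$|U_0y|^2=3|y|^2+s^\top Ws+\frac Ch\Big(\sum_vs_v\Big)^2,\qquad\|W\|_{\rm op}\le3,\qquad\mathbf 1^\top W\mathbf 1\le3\theta h.$$

Write $|s-\mathbf 1|^2=\zeta^2h$. The mean of $s$ is $1-\zeta^2/2\in[0,1]$, and $(s-\mathbf 1)^\top W(s+\mathbf 1)\le6\zeta h$. Hence

$$\frac{|U_0y|^2}{|V_0y|^2}\le3+3\theta+6\zeta+C(1-\zeta^2/2)\le3+C+3\theta+\eta.$$

The indicator of a maximum cut has $s=\mathbf 1$ and ratio $3+C+3\theta$. Put $\lambda_1=3+C+3c$ and $\lambda_0=\lambda_1-2\eta$. If $\theta\ge c$, this indicator has ratio at least $\lambda_1$. If $\theta\le c-\eta$, every ratio is at most $\lambda_0$.

**Amplifying the gap.** Such ratios tensorize, by an argument of Dinur and Steurer [8]. Suppose two nonnegative pairs $(U,V)$ and $(U',V')$ have ratio bounds $\lambda$ and $\lambda'$. Applying them to the columns and then the rows gives, for any nonnegative matrix $Z$,

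$$\|UZU'^\top\|^2\le\lambda\|VZU'^\top\|^2\le\lambda\lambda'\|VZV'^\top\|^2.$$

Apply the Lemma to $U_0^{\otimes k}$ and $V_0^{\otimes k}$, both divided by $\sqrt{1+(3+C/h)^k}$. Take $m=h^k$, a prime $q\in[m,2m]$, and $n=q^3\lceil\lambda_1\rceil^{2k}$. The resulting $\Gamma$ is rational, and it has size and construction time $h^{O(k)}$.

If $\theta\ge c$, apply part (i) to the normalized tensor power of the cut indicator. It gives a row-stochastic topology with $R(A)\ge mq\lambda_1^{2k}/3$. If $\theta\le c-\eta$, part (ii) gives $R(A)\le4mq\lambda_0^{2k}$ for every topology.

The gap is $(\lambda_1/\lambda_0)^{2k}/12$. A large constant $k$ proves the first claim. The choice $k=\lceil(\log h)^{1/\delta}\rceil$ gives $(\log L)^{1-\delta}=o(k)$ and proves the second. ∎

### Storing Every Pattern

Let $\alpha_{\rm all}(A)$ be the supremum of loads at which all $K$ patterns are stored with probability tending to one. Under this stricter requirement, the gain is bounded.

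**Theorem 5 — Bounded Gain for Simultaneous Storage**

Let $\Gamma$ be nonnegative, let the probability vector $v$ minimize $v^\top\Gamma v$, and put $D=\operatorname{diag}(\sqrt v)$. Then every topology satisfies $\alpha_{\rm all}(A)\le(8/\log2)\,\alpha_{\rm all}(D)$.

*Proof.* Put $\Lambda=\|M\|_{\rm op}$. We need only the rough estimates

$$\frac{\log2}4\cdot\frac T\Lambda\le L\,\alpha_{\rm all}(A)\le\frac{2T}\Lambda.\tag{13}$$

The lower estimate is a union bound, as in [2]. Let $z_j\in[0,1]$ be the eigenvalues of $M/\Lambda$. Gaussian integration gives

$$\mathbb E\,e^{\langle\xi_1,\xi_2-\xi_1\rangle/\Lambda}=\prod_j(1+2z_j-z_j^2)^{-d/2}\le2^{-dT/(2\Lambda)},$$

because $\log(1+2z-z^2)\ge z\log2$ on $[0,1]$ by concavity. Apply Markov's inequality and sum over at most $K^2$ pairs.

For the upper estimate, fix a top unit eigenvector $e$ of $M\otimes I_d$. Write $\xi_\mu=\sqrt\Lambda\,\tau_\mu e+\xi'_\mu$, where the standard Gaussians $\tau_\mu$ are independent of the remainders. With high probability, we can select $\mu\ne\nu$ from the $\tau$'s alone so that $\tau_\nu\sim\sqrt{2\log K}$ and $\tau_\mu\sim\tau_\nu/2$. By independence, $\|\xi'_\mu\|^2=dT+o(d)$ and $\langle\xi'_\mu,\xi'_\nu\rangle=o(d)$ in probability. Thus

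$$\langle\xi_\mu,\xi_\nu-\xi_\mu\rangle=d\,(\Lambda\alpha L/2-T)+o(d).$$

This is positive when $\alpha L>2T/\Lambda$, which proves (13).

By (12), every topology has $T/\Lambda\le1/\kappa_1$. For $D$, optimality of $v$ gives $D\Gamma D\sqrt v=\kappa_1\sqrt v$. The Perron–Frobenius theorem on the support of $v$ then gives $\Lambda=\kappa_1$, while $T=1$. Apply (13) to both topologies. ∎

## 5 · TAKE-HOME

### Conclusions & Future Directions

For Gaussian keys with nonnegative weights and correlations:

- **The maximal gain is asymptotically $(432L)^{2/5}/125$.** This compares the typical-pattern storage exponent with that of the best reweighting.
- **Edges first help at five modalities.** For $L\le4$, reweighting is exactly optimal.
- **Degree $\Delta$ gains at most $\Delta^2$.** This is sharp, and the joint dependence on degree, baseline and size is determined up to an absolute constant.
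- **The optimal capacity is NP-hard to approximate within any constant.**
- **If every pattern must be stored, the gain is less than 12.** One convex quadratic program gives a design within that factor.

**Future directions:** The exact value of $G(5)$ · Polynomial-factor hardness · Weakly negative correlations · Non-Gaussian keys.
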